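\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{An Elementary Proof of the Lipschitz-like Property\\ of ReLU Networks, with the Exact Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wang, Wang and Ban that the solution set of a fully connected ReLU network is a Lipschitz-like mapping of the training data. The original argument uses normal cones, coderivatives and the Mordukhovich criterion. Ours uses the product rule and the normal equations of linear least squares, under the same assumptions, and treats one or all of the data points at once. One clause of the original statement, its formula for the Lipschitz modulus, cannot be proved: a four-point example shows that it can be too small by any factor. We prove the exact formula in its place. The proof also shows that the original assumptions can hold only with one hidden layer. We therefore add an equally short argument that applies at every depth, and to non-isolated minima, under a different rank condition.
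\end{abstract}

\section{Introduction}

How far the solution of an optimization problem moves when its data move is an old question \cite{DR}. In deep learning the solution is the vector of trained weights, and the question arises in data attribution and data poisoning. The usual tool, the influence function \cite{KL}, follows a single minimizer and inverts the Hessian there. The minimizers of a large network, however, often form a manifold \cite{Cooper}.

Wang, Wang and Ban \cite{WWB} proposed to follow the whole solution set. Their main result (\cite[Theorem 2]{WWB}) concerns a Deep Fully Connected Neural Network (DFCNN) with ReLU activation and quadratic loss. It states that, at zero training error and under a rank assumption, the solution set of each layer is Lipschitz-like in one training input, and it gives a formula for the modulus. Their Theorem 3 extends the property to all inputs. The proof computes a coderivative from a normal cone formula, applies the Mordukhovich criterion to one sample, and intersects the solution sets of the samples. A further cited theorem supplies the modulus, and a telescoping sum handles several inputs.

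In this paper, we observe that under those assumptions training is locally a linear least-squares problem with a unique solution. We write that solution down and differentiate it. Our contributions are the following.

1) We prove the Lipschitz-like property asserted in \cite[Theorems 2 and 3]{WWB}, under the assumptions used there, in three short steps (Appendix \ref{app:A}). No result of variational analysis and no implicit function theorem is needed.

2) We determine the exact modulus. The formula in \cite[Theorem 2]{WWB} is the one part of that theorem which we do not prove, because it is false (Section \ref{sec:toy}).

3) We show that those assumptions exclude two or more hidden layers. For any depth, we obtain the same conclusions when the gradients of the $n$ outputs with respect to the chosen layer are linearly independent. In that setting we also determine when the formula of \cite{WWB} is correct.

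\section{Preliminary knowledge}

This section recalls the two notions that we need. Vectors carry the Euclidean norm, Jacobians carry the operator norm, and $\mathbb B$ is the closed unit ball.

\begin{definition}\textup{\textbf{(Lipschitz-like property \cite{DR})}}
A set-valued mapping $S$ is Lipschitz-like at $(\bar x,\bar w)$, where $\bar w\in S(\bar x)$, if for some $\kappa>0$ and some neighborhoods $V$ of $\bar x$ and $U$ of $\bar w$,
\begin{equation}\label{eq:aubin}
S(x')\cap U\subset S(x)+\kappa\|x-x'\|\,\mathbb B\qquad\text{for all }x,x'\in V.
\end{equation}
The Lipschitz modulus is the infimum of such $\kappa$.
\end{definition}

\begin{definition}\textup{\textbf{(Pseudoinverse)}}
If $A$ has independent columns, put $A^\dagger=(A^\top A)^{-1}A^\top$. If $A$ has independent rows, put $A^\dagger=A^\top(AA^\top)^{-1}$.
\end{definition}

\textbf{Remark 1:} Both rank conditions are open, and $A^\dagger$ is a smooth function of $A$ under either. With independent rows, $AA^\dagger=I$ and $A^\dagger A$ is the orthogonal projection onto the row space.

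\section{Lipschitz-like property of the fully connected network}

This section states the main results in the setting of \cite{WWB}. A DFCNN with $H$ hidden layers computes
\[
f(x_i,w)=a^\top\sigma\bigl(W^{(H)}\cdots\sigma(W^{(1)}x_i)\bigr),\qquad x_i\in\mathbb R^d .
\]
Here $\sigma$ is the ReLU, $a\in\mathbb R^m$ is fixed, $W^{(1)}$ is $m\times d$, and the other matrices are $m\times m$. We flatten $W^{(h)}$ to $w^{(h)}$ and put $w=(w^{(1)},\dots,w^{(H)})\in\mathbb R^p$. For inputs $x=(x_1,\dots,x_n)$ and fixed labels $y\in\mathbb R^n$, the residual, the gradient of the loss and the solution mapping are
\[
r(x,w)=\bigl(f(x_i,w)-y_i\bigr)_{i=1}^n,\qquad
R=\nabla_w\frac{\|r\|^2}{2n},\qquad
F(x)=\{w\mid R(x,w)=0\}.
\]
Fix a reference pair $(\bar x,\bar w)$ and an index $k$. The solution mapping of layer $h$ is $F_h(x)=\{w^{(h)}\mid R(x,w)=0\}$, with any other layers held at $\bar w$. We write $F_h(x_k)$ when only $x_k$ varies. The two assumptions of \cite{WWB} are as follows.

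\begin{assumption}\label{a1}
The training error is zero: $r(\bar x,\bar w)=0$.
\end{assumption}

\begin{assumption}\label{a2}
The $p\times(p+d)$ matrix $[\nabla_wR,\ \nabla_{x_k}R]$ has rank $p$ at $(\bar x,\bar w)$.
\end{assumption}

\textbf{Remark 2:} In \cite{WWB}, Assumption \ref{a1} is worded as the capacity to memorize the data, and the proof uses it in the form above. Capacity alone would not suffice (Section \ref{sec:need}).

\textbf{Remark 3:} As in the proof in \cite{WWB}, we take $f$ to be differentiable near each $(\bar x_i,\bar w)$. This holds, for instance, when no pre-activation is zero. All arguments are local, so the meaning given to $R$ at distant kinks is irrelevant. Appendix \ref{app:C} covers the reading in which only $R$ is assumed smooth.

\medskip
We use one standard fact about ReLU networks \cite{LvB}. In each of the blocks $x_i,W^{(1)},\dots,W^{(H)}$ separately, $f$ is piecewise linear and positively homogeneous of degree one. On a product of balls where it has no kink, it is therefore affine in each block, and so is a polynomial. Put $J=\nabla_wr$ and $J_h=\nabla_{w^{(h)}}r$. Euler's identity for homogeneous functions gives, near $(\bar x,\bar w)$,
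\begin{equation}\label{eq:lin}
r=J_h\,w^{(h)}-y,\qquad\text{where $J_h$ is smooth and does not depend on $w^{(h)}$.}
\end{equation}

Let $\bar J$, $\bar J_h$ and $B$ be the values of $J$, $J_h$ and $\nabla_xr$ at $(\bar x,\bar w)$. The input $x_k$ affects only the $k$-th residual. Hence the block of $B$ belonging to $x_k$ is $e_kb_k^\top$, where $b_k=\nabla_{x_k}f(\bar x_k,\bar w)$ and $e_k$ is the $k$-th unit vector of $\mathbb R^n$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, for each layer $h$, the mapping $x_k\mapsto F_h(x_k)$ is Lipschitz-like at $(\bar x_k,\bar w^{(h)})$. Its modulus is exactly
\begin{equation}\label{eq:kappa}
\kappa_h=\|b_k\|\,\|\bar J_h^\dagger e_k\|.
\end{equation}
\end{theorem}

\begin{theorem}\label{t2}
Under the same assumptions, the mapping $x\mapsto F_h(x)$ is Lipschitz-like at $(\bar x,\bar w^{(h)})$. Its modulus is exactly $\|\bar J_h^\dagger B\|$.
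\end{theorem}

Both theorems are proved in Appendix \ref{app:A}.

\medskip
\textbf{Remark 4:} Let $g_i=\nabla_{w^{(h)}}f(\bar x_i,\bar w)$, so that $g_i^\top$ is row $i$ of $\bar J_h$. The constant stated in \cite[Theorem 2]{WWB}, where both gradients are written out as matrix products, is
\begin{equation}\label{eq:old}
\tilde\kappa_h=\|b_k\|/\|g_k\|.
\end{equation}
This is the cost of refitting sample $k$ alone. The bound is lost when the solution sets of the samples are intersected, because a step along $g_k$ can spoil the fit at the other samples.

\section{Sensitivity analysis for non-isolated solutions}

The proof of Theorem \ref{t1} shows that Assumptions \ref{a1} and \ref{a2} force $H=1$ and a nonsingular Hessian. This section treats the deep networks and non-isolated minima that motivated \cite{WWB}. It is not needed for Theorems \ref{t1} and \ref{t2}. We replace Assumption \ref{a2} by a familiar form of overparameterization \cite{SC,KMTM}.

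\begin{assumption}\label{a3}
For the given layer $h$, the vectors $g_1,\dots,g_n$ are linearly independent.
\end{assumption}

\begin{theorem}\label{t3}
Let $H\ge1$, and let Assumptions \ref{a1} and \ref{a3} hold.

\textup{(a)} For every $\kappa>\|\bar J_h^\dagger B\|$ there are neighborhoods $V$ of $\bar x$ and $U$ of $\bar w$ with the following property. If $x,x'\in V$ and $w'\in F(x')\cap U$, then some $w\in F(x)$ differs from $w'$ only in layer $h$ and satisfies $\|w-w'\|\le\kappa\|x-x'\|$. In particular, $F$ is Lipschitz-like at $(\bar x,\bar w)$.

\textup{(b)} The conclusions of Theorems \ref{t1} and \ref{t2} hold for layer $h$, with the same exact moduli.

\textup{(c)} We have $\kappa_h\ge\tilde\kappa_h$. Equality holds if and only if $b_k=0$ or $g_k\perp g_i$ for all $i\ne k$.
\end{theorem}

The proof is in Appendix \ref{app:B}. By (c), formula \eqref{eq:old} gives the modulus when $n=1$, but in general it is only a lower bound in this setting.

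\section{Examples}

This section gives three examples that can be checked by hand. The first refutes \eqref{eq:old}. The other two show that neither a rank assumption nor zero error can simply be dropped. In all of them $m=2$, $a=(1,1)^\top$ and $k=1$, and no pre-activation vanishes at $(\bar x,\bar w)$.

\subsection{A toy example for the modulus}\label{sec:toy}

Let $d=2$ and $\varepsilon>0$. Take all four labels equal to $1$, and
\[
\bar x_1=(1,0),\quad \bar x_2=(1,\varepsilon),\quad \bar x_3=(-1,0),\quad \bar x_4=(-1,1),\qquad
\bar W^{(1)}=\begin{pmatrix}1&0\\-1&0\end{pmatrix}.
\]
If $H\ge2$, let every entry of the later layers be $1/2$; such layers do not change the output. The training error is zero. In layer $h=1$, samples $1,2$ activate only the first neuron and samples $3,4$ only the second. Thus
\[
\bar J_1=\begin{pmatrix}1&0&0&0\\1&\varepsilon&0&0\\0&0&-1&0\\0&0&-1&1\end{pmatrix},
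\qquad b_1=(1,0),\qquad \tilde\kappa_1=1 .
\]
This matrix is invertible, so Assumption \ref{a3} holds at every depth. For $H=1$ we have $p=4>d$ and the Hessian $\frac14\bar J_1^\top\bar J_1$ is invertible, so every assumption of \cite{WWB} holds.

Move $x_1$ to $(t,0)$ with $t$ near $1$. Since $J_1$ stays invertible, a stationary point near $\bar w^{(1)}$ has zero residual. Its first row $(\alpha,\beta)$ therefore satisfies $\alpha t=1$ and $\alpha+\varepsilon\beta=1$, and its second row is unchanged. Its distance from $\bar w^{(1)}$ is
\[
\frac{|t-1|}{t}\sqrt{1+\varepsilon^{-2}} .
\]
Letting $t\to1$ shows that \eqref{eq:aubin} requires $\kappa\ge\sqrt{1+\varepsilon^{-2}}$. This agrees with \eqref{eq:kappa}, and it exceeds $\tilde\kappa_1=1$ by an arbitrarily large factor as $\varepsilon\to0$.

\subsection{The role of the assumptions}\label{sec:need}

\textbf{Without a rank assumption.} Put $\varepsilon=0$ above. For all small $\beta$, the rows $(1,\beta)$ and $(-1,0)$ give a point of $F_1(\bar x)$. Move $x_1$ to $(1,\tau)$ with $\tau\neq0$ small. Now $J_1$ is invertible, and $\bar w^{(1)}$ is the only solution in a neighborhood that does not depend on $\tau$. So \eqref{eq:aubin} would give $|\beta|\le\kappa|\tau|$ for a fixed $\beta\ne0$ and all small $\tau\ne0$, which is impossible.

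\medskip\noindent
\textbf{Without zero error at $\bar w$.} Let $H=1$ and $d=3$. Take the labels $0,3,3,3,3,3$ and the inputs
\[
(1,0,0),\ (1,1,0),\ (1,-1,0),\ (-1,1,0),\ (-1,-1,0),\ (-1,1,1).
\]
The network can memorize these data, using the rows $(0,\pm3,0)$. Let $\bar W^{(1)}$ instead have rows $(2,0,0)$ and $(-3,0,0)$. The residual is $(2,-1,-1,0,0,0)$, and $R=0$. The kernel of the Hessian is the coordinate axis of $W^{(1)}_{13}$. The corresponding component of $R$ has derivative $1/3$ in the third coordinate of $x_1$, so Assumption \ref{a2} holds. Moving $x_1$ to $(1,0,\tau)$ with $\tau\ne0$ small makes $J$ invertible. A stationary point near $\bar w$ would then have zero residual, which forces $W^{(1)}_{11}=3$. So there is no such point, and \eqref{eq:aubin} fails.

\section{Related work}

The closest work is \cite{WWB}, which supplies the question, the model and Assumptions \ref{a1} and \ref{a2}. Identity \eqref{eq:GN} below is the classical Gauss--Newton identity, and its one-sample form appears in \cite[Appendix B]{WWB}. Our simplification comes from applying it to all samples together. We know of no other proof or correction of their theorem. Later work on poisoning attacks by Wang et al.\ \cite{WWHRB} assumes a unique solution. The Lipschitz-like property has been studied for general stationary point mappings by Huyen, Yao and Yen \cite{HYY}, and for linear systems with a perturbed matrix by Yao and Yang \cite{YY}.

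The ingredients of our proofs are known. Laurent and von Brecht \cite{LvB} exploited the piecewise multilinear structure of ReLU networks. Neyshabur et al.\ \cite{NTSS} studied the loss of Jacobian rank caused by rescaling, which is the idea behind Step 2 of Appendix \ref{app:A}. The derivative in Step 3 is the influence function \cite{KL}, and is a special case of the derivative of a least-squares solution \cite{GP}.

Full row rank of the Jacobian is a standard way to show that stationary points have zero error \cite{SC,KMTM}. Karhadkar et al.\ \cite{KMTM} proved that it holds for most activation patterns of sufficiently wide networks. The correction used in Appendix \ref{app:B} is the pseudoinverse Newton step of Ben-Israel \cite{BI}, and the Lipschitz-like property in Theorem \ref{t3} could also be deduced from the Lyusternik--Graves theorem \cite{DR}. Linearity in one layer makes a single step exact, so no iteration is required.

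\section{Conclusion}

This paper reduces the Lipschitz-like property in \cite{WWB} to linear least squares and replaces the stated modulus by the exact one. Under a row rank condition, one explicit correction of a single layer gives the same result at any depth. The examples show that sensitivity to one training input depends on the gradients at the other inputs as well as its own. The results are local, and they leave open the behavior of the solution set at kinks of the loss.

\begin{thebibliography}{99}\small
\bibitem{BI} A. Ben-Israel. A Newton--Raphson method for the solution of systems of equations. \emph{J. Math. Anal. Appl.} 15, 1966.
\bibitem{Cooper} Y. Cooper. Global minima of overparameterized neural networks. \emph{SIAM J. Math. Data Sci.} 3, 2021.
\bibitem{DR} A. L. Dontchev and R. T. Rockafellar. \emph{Implicit Functions and Solution Mappings}. Springer, 2009.
\bibitem{GP} G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.} 10, 1973.
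\bibitem{HYY} D. T. K. Huyen, J.-C. Yao and N. D. Yen. Sensitivity analysis of a stationary point set map under total perturbations. Part 1: Lipschitzian stability. arXiv:1811.05144, 2018.
\bibitem{KMTM} K. Karhadkar, M. Murray, H. Tseran and G. Mont\'ufar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.
\bibitem{KL} P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. \emph{ICML}, 2017.
\bibitem{LvB} T. Laurent and J. von Brecht. The multilinear structure of ReLU networks. \emph{ICML}, 2018.
\bibitem{NTSS} B. Neyshabur, R. Tomioka, R. Salakhutdinov and N. Srebro. Data-dependent path normalization in neural networks. arXiv:1511.06747, 2015.
\bibitem{SC} D. Soudry and Y. Carmon. No bad local minima: Data independent training error guarantees for multilayer neural networks. arXiv:1605.08361, 2016.
\bibitem{WWB} X. Wang, F. Wang and X. Ban. Set-valued sensitivity analysis of deep neural networks. \emph{AAAI}, 2025. We refer throughout to the version arXiv:2412.11057.
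\bibitem{WWHRB} X. Wang, F. Wang, Y. Hong, R. T. Rockafellar and X. Ban. Model-targeted data poisoning attacks against ITS applications with provable convergence. arXiv:2505.03966, 2025.
\bibitem{YY} W. Yao and X. Yang. Lipschitz-like property for linear constraint systems. \emph{J. Optim. Theory Appl.} 199:1281--1296, 2023.
\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{t1} and \ref{t2}}\label{app:A}

\textbf{Step 1: $\bar J$ is injective.} We have $nR=J^\top r$ and $r(\bar x,\bar w)=0$. The product rule gives, at $(\bar x,\bar w)$,
\begin{equation}\label{eq:GN}
n\,[\nabla_wR,\ \nabla_xR]=\bar J^\top[\bar J,\ B].
\end{equation}
By Assumption \ref{a2} the left side has rank $p$. Hence so does the $n\times p$ matrix $\bar J$.

\medskip\noindent
\textbf{Step 2: $H=1$.} Suppose $H\ge2$. By \eqref{eq:lin}, $\bar J_1\bar w^{(1)}=y=\bar J_2\bar w^{(2)}$. So $\bar J$ annihilates $(\bar w^{(1)},-\bar w^{(2)},0,\dots,0)$, and Step 1 gives $\bar w^{(1)}=0$. But then the output is zero whatever $w^{(2)}$ is. Thus $\bar J_2=0$, contradicting Step 1.

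\medskip\noindent
\textbf{Step 3: solve the normal equations.} Now $F_h=F$ and $J_h=J$. Near $(\bar x,\bar w)$, equation \eqref{eq:lin} reads $r=J(x)w-y$, with $J(x)$ injective. The equation $R=0$ becomes $J(x)^\top J(x)w=J(x)^\top y$. Its only solution is the smooth function
\[
s(x)=J(x)^\dagger y,\qquad s(\bar x)=\bar w .
\]
So there is a neighborhood $U$ of $\bar w$ with $F(x)\cap U=\{s(x)\}$ for all $x$ near $\bar x$. Differentiating $R(x,s(x))=0$ and using \eqref{eq:GN} gives $\nabla s(\bar x)=-\bar J^\dagger B$.

If $\kappa>\|\nabla s(\bar x)\|$, then $s$ is $\kappa$-Lipschitz on a small ball around $\bar x$ by the mean value inequality, which gives \eqref{eq:aubin}. Conversely, \eqref{eq:aubin} with $x'=\bar x$ provides a point of $F(x)$ within $\kappa\|x-\bar x\|$ of $\bar w$. For $x$ near $\bar x$ this point lies in $U$, so it is $s(x)$, and hence $\kappa\ge\|\nabla s(\bar x)\|$. This proves Theorem \ref{t2}.

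When only $x_k$ varies, $B$ is replaced by its block $e_kb_k^\top$. Since $\|\bar J^\dagger e_kb_k^\top\|=\|b_k\|\,\|\bar J^\dagger e_k\|$, Theorem \ref{t1} follows. \qed

\section{Proof of Theorem \ref{t3}}\label{app:B}

Write $w=(u,v)$, where $u=w^{(h)}$ and $v$ collects the other layers. On a neighborhood $N$ of $(\bar x,\bar w)$, equation \eqref{eq:lin} reads $r=Au-y$, where $A=J_h(x,v)$ has independent rows. The $u$-block of $nR=J^\top r$ is $A^\top r$. Hence, on $N$, we have $R=0$ if and only if $r=0$. Define the smooth function
\[
\Phi(x,w)=A^\dagger r(x,w).
\]
Since $r(\bar x,\bar w)=0$, we have $\Phi(\bar x,\bar w)=0$ and $\nabla_x\Phi(\bar x,\bar w)=\bar J_h^\dagger B$.

\medskip\noindent
(a) Choose balls $V$ around $\bar x$ and $U$ around $\bar w$ with $V\times U\subset N$. Take them so small that, on $V\times U$, we have $\|\nabla_x\Phi\|\le\kappa$ and $(x,u-\Phi(x,w),v)\in N$. Given $x,x'\in V$ and $w'=(u',v')\in F(x')\cap U$, put
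\[
w=\bigl(u'-\Phi(x,w'),\,v'\bigr).
\]
With $A=J_h(x,v')$ we get $r(x,w)=r(x,w')-AA^\dagger r(x,w')=0$, so $w\in F(x)$. Also $\Phi(x',w')=0$, and therefore
\[
\|w-w'\|=\|\Phi(x,w')-\Phi(x',w')\|\le\kappa\|x-x'\|.
\]

\noindent
(b) Taking $v'=\bar v$ in (a) shows that $F_h$ is Lipschitz-like with modulus at most $\|\bar J_h^\dagger B\|$. Conversely, suppose that $F_h$ satisfies \eqref{eq:aubin} with constant $\kappa$. For $x$ near $\bar x$ there is $u\in F_h(x)$ with $\|u-\bar u\|\le\kappa\|x-\bar x\|$. Then $(x,u,\bar v)\in N$, so $Au=y$ for $A=J_h(x,\bar v)$. It follows that
\[
\|\Phi(x,\bar w)\|=\|A^\dagger A(\bar u-u)\|\le\kappa\|x-\bar x\|.
\]
Letting $x\to\bar x$ gives $\|\bar J_h^\dagger B\|\le\kappa$. When only $x_k$ varies, both arguments apply with $e_kb_k^\top$ in place of $B$.

\medskip\noindent
(c) The vector $z=\bar J_h^\dagger e_k$ is the shortest solution of $g_k^\top z=1$ and $g_i^\top z=0$ for $i\ne k$. By Cauchy--Schwarz, $\|z\|\ge1/\|g_k\|$, with equality exactly when $z=g_k/\|g_k\|^2$. That vector solves the system exactly when $g_k\perp g_i$ for all $i\neq k$. Multiplying by $\|b_k\|$ gives the claim. \qed

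\section{A remark on smoothness}\label{app:C}

This appendix is not used above. It shows that, under Assumptions \ref{a1} and \ref{a2}, the Lipschitz-like property persists if Remark 3 is weakened to the condition that $R$ exists and is $C^1$ near $(\bar x,\bar w)$. All derivatives below are taken at that point.

Put $\ell=\|r\|^2/(2n)$, let $\nabla_wR\,z=0$, and fix a direction $\mu$. Since $r$ is locally Lipschitz and vanishes at $(\bar x,\bar w)$, we have $\ell(\bar x+t\mu,\bar w)\le Ct^2$ for small $t$. For any fixed real $\lambda$, integrating $R$ along a segment in $w$ gives
\[
0\le\ell(\bar x+t\mu,\bar w+t\lambda z)\le t^2\bigl(C+\lambda\,z^\top\nabla_xR\,\mu\bigr)+o(t^2).
\]
As $\lambda$ and $\mu$ are arbitrary, $z^\top\nabla_xR=0$. By symmetry of the Hessian also $z^\top\nabla_wR=0$, so Assumption \ref{a2} gives $z=0$. Thus $\nabla_wR$ is invertible. By the classical implicit function theorem, the zeros of $R$ near $(\bar x,\bar w)$ form the graph of a $C^1$ function $s$ with $\nabla s(\bar x)=-(\nabla_wR)^{-1}\nabla_xR$.

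In particular $\bar w$ is an isolated minimizer. This again forces $H=1$. Otherwise the loss would stay zero along $(c\bar W^{(1)},\bar W^{(2)}/c)$ for $c>0$ if $\bar W^{(1)}\ne0$, and for every $W^{(2)}$ if $\bar W^{(1)}=0$. So $F_h=F$. The last two paragraphs of Appendix \ref{app:A} now give the Lipschitz-like property, with modulus $\|\nabla s(\bar x)\|$ for all inputs and $\|\nabla_{x_k}s(\bar x)\|$ for one.

\end{document}
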